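# Ridge-type estimators of the multivariate normal distribution: a dichotomy between convexity and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ridge penalty can be put on the precision matrix of the multivariate normal distribution, on its covariance matrix, on its logarithm, or on another matrix function of it. We determine for which of these choices the penalized likelihood estimator can be computed. Write the precision matrix as $f(X)$, with $f$ a real-analytic bijection from an open interval onto $(0,\infty)$, and shrink $X$ towards an arbitrary symmetric target $T$. If $f$ is operator convex and log-concave, the estimation problem is convex. For every other $f$ the estimator is NP-hard to approximate, even to a fixed accuracy per dimension and for well-conditioned sample covariance matrices $S$. Thus, unless P = NP, a penalty on $\Sigma^\alpha$ is tractable exactly for $-1\le\alpha\le-\frac12$, and a penalty on $\log\Sigma$ is not. For the penalty on $\Sigma$ itself we locate the transition. On inputs with $S\succeq sI$ and $0\prec T\preceq tI$, the problem is NP-hard if the penalty parameter lies strictly between $3/t^2$ and $1/(27s^2)$, in that order, and is solvable in polynomial time otherwise. For worst-case population covariance matrix and target, hardness persists, under randomized reductions, for normal samples whose size is a large multiple of the dimension. It then also applies to posterior sampling.

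**Keywords** Bayesian estimation · Computational complexity · Covariance matrix · Matrix logarithm · Operator convexity · Ridge penalty

## 1 Introduction

Consider a sample $Y_1,\dots,Y_n$ from $\mathcal N(0_p,\Sigma)$, with precision matrix $\Omega=\Sigma^{-1}$ and sample covariance matrix $S=n^{-1}\sum_iY_iY_i^\top$. Ridge-type estimators stabilize the maximum likelihood estimator by penalizing the squared Frobenius distance between a parameter matrix and a target. The likelihood does not depend on the parametrization, but the penalty does. One must therefore decide on which matrix to put it. We settle the computational side of this decision.

The penalty on the precision matrix leads to a convex problem. Van Wieringen and Peeters (2016) solve it for a general target $T$:

$$\widehat\Omega(\lambda)=\big\{\tfrac12(S-\lambda T)+[\lambda I+\tfrac14(S-\lambda T)^2]^{1/2}\big\}^{-1}.$$

The penalty on the covariance matrix was introduced by van Wieringen and Leday (2024), who ask which of the two is to be preferred. Its loss is not convex, and its estimating equation is the cubic

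$$\lambda(\Sigma^3-\Sigma T\Sigma)+\Sigma-S=0. \tag{1}$$

They solve (1) for isotropic targets and for targets that share their eigenvectors with $S$. For other targets they find no analytic expression and outline a numerical procedure. This leaves open whether the estimator can be computed in general.

Other parametrizations are in use too. Leonard and Hsu (1992) put a Gaussian prior on $\log\Sigma$, and Deng and Tsui (2013) penalize its Frobenius norm. Zwiernik (2023) treats general link functions and avoids nonconvexity by replacing the likelihood with a Bregman divergence. When the likelihood is retained, nonconvexity is usually met with local methods (Bien and Tibshirani 2011), or by restriction to a region where the loglikelihood is concave (Zwiernik et al. 2017).

Nonconvexity alone does not imply intractability, as several covariance estimation problems become convex in another geometry (Wiesel 2012). The closest hardness results that we know of are of two kinds. The first concerns regression with concave coordinatewise penalties (e.g. Chen et al. 2014), where each coordinate encodes a binary choice. The ridge penalty is convex and has no preferred coordinates. The second concerns general quadratic functions of orthogonal matrices or projections (Briët et al. 2017; Lai et al. 2024). Such functions have of the order of $p^4$ free coefficients, whereas a ridge-type loss has a fixed form and involves two matrices only. We are not aware of a hardness result for any ridge-type estimator of the normal covariance matrix.

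In this work we classify all real-analytic parametrizations, with the target ranging over the symmetric matrices. We first define the estimator for a general link. We then characterize the links for which it is always unique. These form a narrow class that runs from the precision matrix to its square root. The main result, Theorem 2, states that every link outside this class gives an NP-hard problem. Next we find the exact range of penalty parameters for which the covariance matrix estimator is hard. Finally we extend the hardness to sampled data and to posterior sampling. All proofs are in the Supplementary Material at the end of the paper.

## 2 The estimator

A *link* is a real-analytic bijection $f:\mathcal I\to(0,\infty)$, where $\mathcal I$ is an open interval. Let $\mathcal S^p(\mathcal I)$ be the set of symmetric $p\times p$ matrices with spectrum in $\mathcal I$. Functions act on such matrices through their eigenvalues. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

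Parametrize $\Omega=f(X)$. For $S\succ0$, a symmetric target $T$ and $\lambda>0$, the *ridge-type estimator with link $f$* minimizes

$$L(X)=\operatorname{tr}[Sf(X)]-\log|f(X)|+\tfrac12\lambda\|X-T\|_F^2,\qquad X\in\mathcal S^p(\mathcal I). \tag{2}$$

A minimizer exists, because $sf-\log f$ tends to infinity at both ends of $\mathcal I$ for every $s>0$. We assume $S\succ0$ throughout. Without this assumption the loss of the covariance matrix estimator is unbounded below.

**Example 1** The links $f(x)=x$ and $f(x)=1/x$ on $(0,\infty)$ put the penalty on $\Omega$ and on $\Sigma$. More generally, $f(x)=x^{-1/\alpha}$ puts it on $\Sigma^\alpha$. The link $f(x)=e^{-x}$ on $\mathbb R$ puts it on $\log\Sigma$.

If $S$ and $T$ commute, the problem separates for every link. In a common eigenbasis, with eigenvalues $s_i$ and $t_i$,

$$L(X)=\sum_i[\ell_i(X)]_{ii}\ge\sum_i\min\ell_i,\qquad \ell_i(x)=s_if(x)-\log f(x)+\tfrac12\lambda(x-t_i)^2,$$

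and a diagonal matrix attains the bound. For $f(x)=1/x$ this gives the scalar cubic equations of van Wieringen and Leday (2024). Any difficulty beyond univariate minimization thus stems from the noncommutativity of $S$ and $T$.

Our hardness results hold for a lenient notion of accuracy. A symmetric matrix $\widetilde X$ is a *$\delta$-approximation* of the estimator if there is an $X\in\mathcal S^p(\mathcal I)$ with

$$\|\widetilde X-X\|_F\le\delta\sqrt p\qquad\text{and}\qquad L(X)\le\min L+\delta p .$$

This covers every matrix whose loss per dimension is within $\delta$ of the optimum. It also covers every symmetric matrix within operator norm $\delta$ of a minimizer.

## 3 Analytic properties

A function $f$ is *operator convex* if $f(\frac12A+\frac12B)\preceq\frac12f(A)+\frac12f(B)$ for all $p$ and all $A,B\in\mathcal S^p(\mathcal I)$. A function $h$ is *operator monotone* if $A\preceq B$ implies $h(A)\preceq h(B)$. The next proposition identifies the links whose estimator is always well defined.

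**Proposition 1** *For a link $f$ the following are equivalent.*

(a) *$f$ is operator convex and $\log f$ is concave.*

(b) *After an affine change of the variable $x$, $\mathcal I=(0,\infty)$ and $f(x)=xh(x)$ with $h$ positive and operator monotone.*

(c) *The loss (2) is strictly convex for all $p,S,T,\lambda$.*

(d) *The loss (2) has a unique minimizer for all $p,S,T,\lambda$.*

We say that such a link is of *precision type*. The choices $h(x)=1$ and $h(x)=x$ put the penalty on $\Omega$ and on $\Omega^{1/2}$. These are the extremes, since a positive operator monotone function on $(0,\infty)$ is nondecreasing and concave.

The covariance link is operator convex but not log-concave. The logarithmic link is log-concave and convex, but not operator convex. Its univariate problems are all strictly convex, so its defect cannot be seen from commuting $S$ and $T$.

## 4 Computational complexity

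Proposition 1 leaves open whether other links become tractable after a change of coordinates, or through a formula as in the commuting case. The main result excludes this.

**Theorem 2** *Let $f$ be a link.*

(i) *Suppose that $f$ is of precision type and written as in Proposition 1(b). Suppose that $f(x)$ can be computed to accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the length of the rational number $x$. Then, for rational $S,T,\lambda$, a matrix with loss at most $\min L+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

(ii) *Suppose that $f$ is not of precision type. Then there are a rational $\lambda>0$ and constants $\delta,C>0$ such that it is NP-hard, given $S$ and a symmetric $T$, to compute a $\delta$-approximation of the estimator. It is also NP-hard to compute $\min L$ to within $\delta p$. Both statements hold even if $S$ is diagonal, $C^{-1}I\preceq S\preceq CI$, $\|T\|\le C$, and all entries of $S$ and $T$ belong to a fixed finite set of rationals.*

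The constants in (ii) depend on $f$ only. The hardness is thus not caused by ill-conditioning or by a demand for high precision. For the links of Example 1 the theorem reads as follows.

**Corollary 3** *The penalty on $\Sigma^\alpha$, $\alpha\ne0$, is of precision type if and only if $-1\le\alpha\le-\frac12$. Theorem 2(ii) applies to all other powers and to $\log\Sigma$. For $\alpha>0$ and for $\alpha<-1$ it holds with positive definite targets.*

For $\alpha>0$, for $\alpha<-1$ and for the logarithm, the hard targets are therefore transforms of genuine covariance matrices. For $-\frac12<\alpha<0$ our targets may be indefinite, and we do not settle the problem restricted to positive definite ones.

The proof of Theorem 2(ii) has four steps.

1. A continued fraction expansion turns a failure of operator convexity into a failure of ordinary convexity. Each step of the expansion is reproduced inside the loss (2) by additional variables.
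2. The nonconvex scalar function yields nine univariate losses with two global minimizers each. Each is assigned to a block of $X$. The choice between its minimizers is then a reflection, that is, a symmetric orthogonal matrix.
3. Small off-diagonal blocks in the target make the reflections interact. We compute the interaction to second order, with an error bound that is uniform in the dimension.
4. Minimizing the interaction of nine reflections is NP-hard to approximate. As the number of blocks is fixed, $\delta$ does not depend on $p$.

The expansion in the first step is a form of the classical Nevanlinna reduction, which Wigner and von Neumann (1954) used for Loewner's theorem. The third step is inspired by superexchange in magnetism (Anderson 1959) and by perturbation gadgets (Kempe et al. 2006). The fourth uses the idea of building quantum expanders from group representations (Harrow 2008).

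## 5 The covariance matrix estimator

For the penalty on $\Sigma$ the loss is

$$L(\Sigma)=\operatorname{tr}(S\Sigma^{-1})+\log|\Sigma|+\tfrac12\lambda\|\Sigma-T\|_F^2. \tag{3}$$

Here we can say exactly where the hardness begins and ends.

**Theorem 4** *Fix $s,t>0$ and a rational $\lambda>0$. Consider the loss (3) for rational matrices with $S\succeq sI$ and $0\prec T\preceq tI$.*

(i) *If $\lambda\le3/t^2$ or $\lambda\ge1/(27s^2)$, the estimator is unique. A matrix with loss at most $\min L+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

(ii) *If $3/t^2<\lambda<1/(27s^2)$, it is NP-hard to compute a $\delta$-approximation, for some $\delta>0$. For every $\eta>0$ this remains true, with $\delta$ depending on $\eta$, under the restrictions*

$$\|S-(27\lambda)^{-1/2}I\|\le\eta,\qquad\|T-(3/\lambda)^{1/2}I\|\le\eta .$$

The two tractable regimes have different causes. For small $\lambda$ the loss is convex in $\Omega$, and for large $\lambda$ it is convex in $\Sigma$. Together they cover all $\lambda$ precisely when $t\le9s$. Hence the estimator can be computed for every penalty parameter if the largest eigenvalue of $T$ is at most nine times the smallest eigenvalue of $S$. Unless P = NP, the factor nine cannot be increased.

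Part (ii) also answers the question about equation (1). Unless P = NP, the estimator has no expression that can be evaluated to any fixed accuracy in polynomial time. This already holds for targets in an arbitrarily small neighbourhood of an isotropic one.

## 6 Bayesian interpretation

Give $X$ the Gaussian prior with density proportional to $\exp(-\frac14n\lambda\|X-T\|_F^2)$ on $\mathcal S^p(\mathcal I)$. The posterior density is proportional to $\exp[-\frac12nL(X)]$, and the estimator is its mode. For the covariance link this is the prior of van Wieringen and Leday (2024), up to the scaling of $\lambda$. For the logarithmic link it belongs to the family of Leonard and Hsu (1992).

One might hope that sampling noise destroys the hard instances, or that drawing from the posterior is easier than maximizing it. Neither is the case. Below, real inputs and outputs are rounded to polynomially many digits, and BPP is the class of problems decidable in randomized polynomial time.

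**Corollary 5** *Let $f$ be a link that is not of precision type. There are $\lambda,\delta,C,k_0>0$ such that the following holds for every fixed integer $k\ge k_0$. An algorithm receives a symmetric $T$ with $\|T\|\le C$, and $n=kp$ draws from $\mathcal N(0_p,\Sigma_0)$, where $\Sigma_0$ is diagonal and $C^{-1}I\preceq\Sigma_0\preceq CI$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves either of the following for all such $p$, $\Sigma_0$ and $T$:*

(i) *to return a $\delta$-approximation of the estimator with probability at least $3/4$;*

(ii) *to return a matrix whose law given the data is within total variation distance $1/4$ of the posterior.*

## 7 Conclusion

We have classified the ridge-type estimators with a real-analytic link and a general symmetric target by their computational complexity. Links of precision type give a convex problem. All other links give a problem that is NP-hard even to approximate. Among them are the covariance matrix, its square root and its logarithm. Unless P = NP, convexity, uniqueness and tractability therefore coincide for efficiently computable links. For the covariance matrix estimator the hard penalty parameters form the interval $3/t^2<\lambda<1/(27s^2)$.

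These statements concern the worst case over targets and population covariance matrices, and the constants $\delta$ are small. They do not rank the estimators by risk, nor do they exclude that local methods succeed for typical targets. They do give a rigorous argument in the comparison of van Wieringen and Leday (2024): a method that must handle arbitrary targets should put its penalty on a scale between the precision matrix and its square root.

## Supplementary Material

We use two standard facts without further mention. If $\psi$ is (strictly) convex, so is $X\mapsto\operatorname{tr}\psi(X)$. If $\psi$ is Lipschitz on an interval that contains the spectra of $X$ and $X'$, then $\|\psi(X)-\psi(X')\|_F\le\operatorname{Lip}(\psi)\|X-X'\|_F$.

### A The tractable cases

We need three classical results (Bhatia 1997, Chapter V).

- (F1) A continuous $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ is operator convex if and only if $\varphi(x)/x$ is operator monotone on $(0,\infty)$.
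- (F2) A positive operator monotone function on $(0,\infty)$ is concave.
- (F3) The power $x^\beta$ is operator monotone on $(0,\infty)$ if and only if $0\le\beta\le1$.

*Proof of Proposition 1.* (a)⇒(b). After a reflection, $f$ is increasing. The concave function $\log f$ tends to infinity at the right end of $\mathcal I$, so that end is $+\infty$.

Suppose that $\mathcal I=\mathbb R$. By (F1) and (F2), $x\mapsto|y|[f(x)-f(y)]/(x-y)$ is concave on $(y,\infty)$. It tends to $f(x)$ as $y\to-\infty$. So $f$ is positive and concave on $\mathbb R$, hence constant, which is impossible. After a shift, therefore, $\mathcal I=(0,\infty)$ and $f(0+)=0$. Now apply (F1).

(b)⇒(a). Use (F1), (F2) and $\log f=\log x+\log h$.

(a)⇒(c)⇒(d). The first two terms of (2) are convex and the third is strictly convex.

(d)⇒(a). Let $L_0$ be the loss with $T=0$, extended by $+\infty$. It is lower semicontinuous and grows superlinearly. Its convex envelope is therefore attained, at each point of its domain, by a finite convex combination of values of $L_0$ (Rockafellar and Wets 1998, Corollary 3.47).

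If $L_0$ is not convex, take a point of $\mathcal S^p(\mathcal I)$ where it exceeds its envelope. Let $\lambda T$ be a subgradient of the envelope at that point. The convex combination involves at least two points, and each minimizes the loss with target $T$. This contradicts (d).

Hence $L_0$ is convex for all $S\succ0$ and $\lambda>0$. Letting $\lambda\to0$ and $S\to0$ shows that $-\log f$ is convex. Scaling $S$ to infinity shows that $\operatorname{tr}[Sf(X)]$ is convex for all $S\succ0$, which is operator convexity. ∎

*Proof of Theorem 2(i).* Write "poly" for a polynomial in the input length and $\log(1/\varepsilon)$. The first two terms of (2) sum to at least $p+\log|S|$. Comparison with $L(I)$ gives $\|\widehat X\|\le2^{\rm poly}$ for the minimizer. By convexity, $(1-\theta)\widehat X+\theta I$ is $\varepsilon/2$-optimal for some $\theta=2^{-\rm poly}$. It thus suffices to minimize over $2^{-k}I\preceq X\preceq2^kI$ with $k={\rm poly}$.

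By (F2), $1/x\le(\log f)'(x)\le2/x$. So $L$ and its gradient are bounded by $2^{\rm poly}$ on this set. Moreover, $L$ can be evaluated there to polynomially many digits in polynomial time, through an approximate eigendecomposition.

Weak linear optimization over a convex body with known inner and outer balls reduces in polynomial time to weak membership (Grötschel et al. 1988, Section 4.3). Apply this to the truncated epigraph of $L$. ∎

*Proof of Theorem 4(i).* Up to a constant, the loss (3) equals both

$$\operatorname{tr}\psi_1(\Omega)+\operatorname{tr}(S\Omega)+\lambda\operatorname{tr}[(tI-T)\Omega^{-1}]\quad\text{and}\quad\operatorname{tr}\psi_2(\Sigma)+\operatorname{tr}[(S-sI)\Sigma^{-1}]-\lambda\operatorname{tr}(T\Sigma),$$

where $\psi_1(x)=-\log x+\frac12\lambda x^{-2}-\lambda t/x$ and $\psi_2(x)=\log x+s/x+\frac12\lambda x^2$. The matrix inverse is operator convex, and

$$\psi_1''(x)=x^{-4}[(x-\lambda t)^2+\lambda(3-\lambda t^2)],\qquad\psi_2''(x)=\lambda+\frac{2s-x}{x^3}\ge\lambda-\frac1{27s^2},$$

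with equality on the right only at $x=3s$. So the loss is strictly convex in $\Omega$ if $\lambda t^2\le3$, and strictly convex in $\Sigma$ if $27\lambda s^2\ge1$.

Furthermore, $\operatorname{tr}(S\Omega)-\log|\Omega|\ge\frac12\operatorname{tr}(S\Omega)+p+\log|S/2|$. Thus $L(\Sigma)\le L(I)$ implies $\|\Sigma\|,\|\Omega\|\le2^{\rm poly}$. Conclude as in the previous proof. ∎

### B Exposing the nonconvexity

**Lemma 6** *Let $f$ be real-analytic and convex on $\mathcal I$, but not operator convex. Then there are $r\ge1$, distinct points $y_1,\dots,y_r\in\mathcal I$ and negative real-analytic functions $f_1,\dots,f_r$ on $\mathcal I$ such that, with $f_0=f$,*

$$f_{j-1}(x)=\ell_j(x)-\frac{(x-y_j)^2}{f_j(x)},\qquad j=1,\dots,r, \tag{4}$$

*where $\ell_j$ is the tangent of $f_{j-1}$ at $y_j$. The function $f_r$ is not convex, and $|f_r(x)|\le C(1+|x|)$.*

*Proof.* We first record an observation.

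(∗) If $\varphi<0$ is operator convex, then so is $w(x)=-(x-y)^2/\varphi(x)$.

Indeed, by Schur complements, $w(X)$ is the smallest matrix $M$ with

$$\begin{pmatrix}-\varphi(X)&X-yI\\X-yI&M\end{pmatrix}\succeq0 .$$

Average this inequality over $X=A$ and $X=B$. Then enlarge the upper left block to $-\varphi(\frac12A+\frac12B)$. This proves (∗).

Enumerate the open subintervals of $\mathcal I$ with rational endpoints. Suppose that $f_{j-1}$ is convex and not affine. By analyticity, the $j$-th subinterval contains a new point $y_j$ with $f_{j-1}''(y_j)>0$. Convexity gives

$$f_{j-1}(x)-\ell_j(x)\ge c_0\min\{(x-y_j)^2,|x-y_j|\}$$

for some $c_0>0$. Hence (4) defines a negative real-analytic $f_j$ of at most linear growth.

We must show that this process reaches a nonconvex function. If it reaches an affine one, then (4) and (∗) make $f$ operator convex, which is a contradiction.

Suppose that it never stops. Fix $N$, put $\varphi_{N-1}=\ell_N$, and define

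$$\varphi_{j-1}(x)=\ell_j(x)-(x-y_j)^2/\varphi_j(x),\qquad j=N-1,\dots,1 .$$

Downward induction shows that $\varphi_j\le f_j$, that $\varphi_j$ is operator convex, and that $\varphi_j=f_j$ at $y_{j+1},\dots,y_N$. The induction step uses $\varphi_j\le f_j<0$ for $j\ge1$, together with (4) and (∗).

As $N\to\infty$, the convex functions $\varphi_0$ thus converge to $f$ on the dense set $\{y_j\}$, and hence everywhere on $\mathcal I$. A pointwise limit of operator convex functions is operator convex. This is again a contradiction. ∎

### C Univariate losses with two minimizers

We call the zeros of a function $V_i\ge0$ its *wells*. Suppose that $V_i$ and $V_j$ have no common well. For a well $w$ of $V_i$ and a well $v$ of $V_j$, put

$$G(v,w)=G(w,v)=\frac{(v-w)^2}{V_j(w)+V_i(v)} . \tag{5}$$

**Lemma 7** *Let $f$ be a link and $s_0>0$. Let $u$ be real-analytic and not affine on $\mathcal I$, with $u(x)\ge-C(1+|x|)$. Put*

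$$g_\lambda(x)=s_0f(x)-\log f(x)+\tfrac12\lambda x^2,\qquad W_{c,\lambda}=g_\lambda+cu .$$

*Suppose that $W_{c_*,\lambda_*}$ is not convex for some $c_*,\lambda_*>0$. Then there are a rational $\lambda>0$ and numbers $c_i>0$ and $\theta_i$, $i=1,\dots,9$, such that the functions*

$$V_i(x)=W_{c_i,\lambda}(x)-\theta_ix-\min_z[W_{c_i,\lambda}(z)-\theta_iz]$$

*have the following properties.*

(i) *$V_i$ has exactly two wells $a_i<b_i$, and $V_i(x)\ge c_0\operatorname{dist}(x,\{a_i,b_i\})^2$ for some $c_0>0$.*

(ii) *The eighteen wells are distinct and avoid any prescribed finite set.*

(iii) *For $i\ne j$, $J_{ij}:=\frac14[G(a_i,b_j)+G(b_i,a_j)-G(a_i,a_j)-G(b_i,b_j)]>0$.*

*Proof.* The function $W_{c,\lambda}(x)-\theta x$ tends to infinity at both ends of $\mathcal I$, and at least quadratically at an infinite end. This holds locally uniformly in $c>0$, $\lambda>0$ and $\theta$.

*Step 1: at least two minimizers.* Write $W=W_{c_*,\lambda_*}$. Suppose that $W(x)-\theta x$ has a unique minimizer $x(\theta)$ for every $\theta$. Then $x(\theta)$ is continuous and nondecreasing. As $W'(x(\theta))=\theta$, its range is all of $\mathcal I$. So $W$ has a supporting line at every point and is convex, which is a contradiction.

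Take $\theta_*$ with at least two minimizers. Let $a_*$ be the smallest and $b_*$ the largest. Put $d=b_*-a_*$, and let $V$ be $W(x)-\theta_*x$ minus its minimum.

*Step 2: exactly two, both nondegenerate.* By analyticity, $V$ vanishes to a finite even order at $a_*$ and $b_*$. Choose compact neighbourhoods of these two points that contain no other zero of $V$, and on which $V''\ge10|V'|/d$ and $|2x-a_*-b_*|\ge3d/4$. Consider

$$V_{\eta,\tau}(x)=V(x)-\eta(x-a_*)(x-b_*)-\eta\tau x,\qquad|\tau|\le1 .$$

As $\eta\downarrow0$, its minima over the two neighbourhoods are $-\eta\tau a_*+o(\eta)$ and $-\eta\tau b_*+o(\eta)$, uniformly in $\tau$. They therefore coincide for some $\tau=\tau(\eta)\to0$, with common value $o(\eta)$. Outside the neighbourhoods, $V_{\eta,\tau}$ is at least a positive multiple of $\eta$. So the common value is the global minimum.

At a stationary point in either neighbourhood, $|V'|=\eta|2x-a_*-b_*+\tau|\ge\eta d/2$. Hence $V_{\eta,\tau}''\ge5\eta-2\eta>0$ there. Each neighbourhood thus contains only one stationary point. For $\lambda=\lambda_*-2\eta$ and a suitable $\theta$, the function $W_{c_*,\lambda}(x)-\theta x$ has exactly two global minimizers, both with positive second derivative.

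*Step 3: the minimizers move with $c$.* By the implicit function theorem this situation persists on an open rectangle of values $(c,\lambda)$, with analytic slope $\theta(c,\lambda)$ and minimizers $a(c,\lambda)<b(c,\lambda)$. Write $u[a,b]=[u(b)-u(a)]/(b-a)$. Differentiating the equality of the two minima gives $\partial_c\theta=u[a,b]$ and $\partial_\lambda\theta=(a+b)/2$. Differentiating the stationarity equations then gives

$$W_{c,\lambda}''(a)\,\partial_ca=u[a,b]-u'(a),\quad W_{c,\lambda}''(b)\,\partial_cb=u[a,b]-u'(b),\quad W_{c,\lambda}''(a)\,\partial_\lambda a=\tfrac12(b-a). \tag{6}$$

Suppose that $\partial_ca\equiv0$. At fixed $x$ and $\lambda$, the difference between $W_{c,\lambda}$ and its tangent at $a$ is then a nonnegative affine function of $c$. If it vanishes for one $c$ in the open interval, it vanishes for all. So $\partial_cb\equiv0$. The converse holds by symmetry.

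In that case (6) gives $u'(a)=u'(b)=u[a,b]$ on the rectangle. Both partial derivatives of the divided difference $u[a,b]$ then vanish, so $u'(a)$ does not depend on $\lambda$. As $\partial_\lambda a>0$, the function $u$ is affine, contrary to the assumption.

By analyticity, $\partial_ca\,\partial_cb\ne0$ on a dense open set. Fix a rational $\lambda$ and a short compact interval of values of $c$ on which this holds.

*Step 4: the sign.* Take $c\ne c'$ in this interval. The wells are nondegenerate and move with nonzero speed. So all four denominators in (5) lie between two positive multiples of $(c-c')^2$. The numerators are $O((c-c')^2)$ for two left wells or two right wells. They are bounded away from zero for a left and a right well.

Thus (iii) holds for any nine distinct values of $c$, once the interval is short enough. As $a$ and $b$ are strictly monotone in $c$, we can arrange (ii). Property (i) follows from nondegeneracy and the growth at the ends of $\mathcal I$. ∎

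### D A second-order expansion that is uniform in the dimension

Let $V_1,\dots,V_K\ge0$ be continuous on $\mathcal I$. Assume that their sets of wells $\mathcal W_i$ are disjoint and have one or two elements, and that $V_i(x)\ge c_0\operatorname{dist}(x,\mathcal W_i)^2$. Let $E_1,\dots,E_K$ be coordinate projections with sum $I$. For symmetric $B$ and $H$ with $E_iBE_i=0$ for all $i$, define

$$\Phi(X)=\sum_i\operatorname{tr}[E_iV_i(X)]-\varepsilon\operatorname{tr}(BX)-\varepsilon^2\operatorname{tr}(HX). \tag{7}$$

A *ground state* is a matrix $X_0=\sum_wwP_w$, where $w$ runs over all wells and the $P_w$ are orthogonal projections with $\sum_{w\in\mathcal W_i}P_w=E_i$. Put

$$\Gamma(X_0)=\operatorname{tr}(HX_0)+\sum_{\{v,w\}}G(v,w)\|P_vBP_w\|_F^2 .$$

Sums over $\{v,w\}$ and $(v,w)$ run over unordered and ordered pairs of wells of different functions. In such sums, $w\in\mathcal W_i$ and $v\in\mathcal W_j$ with $i\ne j$.

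**Lemma 8** *Let $\beta,\rho>0$. There is an $\varepsilon_0>0$, depending only on $\beta$, $\rho$ and the $V_i$, such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $\|B\|,\|H\|\le\beta$.*

(i) *For every ground state $X_0$ there is an $X$ with the same spectrum and $\Phi(X)\le-\varepsilon^2\Gamma(X_0)+\rho\varepsilon^2p$. It satisfies $XE_i=X_0E_i$ whenever $BE_i=0$.*

(ii) *If $\Phi(X)\le\beta\varepsilon^2p$, there is a ground state $X_0$ with $\|X-X_0\|_F\le\rho\sqrt p$ and $\Phi(X)\ge-\varepsilon^2\Gamma(X_0)-\rho\varepsilon^2p$.*

*Proof.* Write $D=\sum_i\operatorname{tr}[E_iV_i(X)]$. No implied constant depends on $p$, $\varepsilon$ or $X$.

(i) The matrix

$$A=\sum_{(v,w)}\frac{w-v}{V_j(w)+V_i(v)}P_vBP_w$$

is antisymmetric and has bounded norm. Take $X=e^{\varepsilon A}X_0e^{-\varepsilon A}$, and let $\Gamma_1=\Gamma(X_0)-\operatorname{tr}(HX_0)$. Then

$$D=\sum_{j,w}V_j(w)\|E_je^{\varepsilon A}P_w\|_F^2=\varepsilon^2\Gamma_1+O(\varepsilon^3p).$$

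We have $\operatorname{tr}(BX_0)=0$ and $AX_0-X_0A=\sum_{(v,w)}G(v,w)P_vBP_w$. Hence $\operatorname{tr}(BX)=2\varepsilon\Gamma_1+O(\varepsilon^2p)$. Also $\operatorname{tr}(HX)=\operatorname{tr}(HX_0)+O(\varepsilon p)$. So $\Phi(X)=-\varepsilon^2\Gamma(X_0)+O(\varepsilon^3p)$. Finally, $BE_i=0$ implies $AE_i=0$, which gives the last assertion.

(ii) Fix $\eta\in(0,\frac12)$, on which implied constants may now depend. Choose disjoint intervals of equal length centred at the wells. Take them so short that $V_j(x)\ge(1-\eta)V_j(w)$ on the interval around $w$, for all $j$. Let $Q_w$ be the spectral projection of $X$ for that interval. Put $\bar Q=I-\sum_wQ_w$ and $R=X-\sum_wwQ_w$. Then

$$D\ge(1-\eta)\sum_{j,w}V_j(w)\|E_jQ_w\|_F^2,\qquad D\ge\operatorname{tr}[(\min_iV_i)(X)]. \tag{8}$$

With the quadratic lower bound on the $V_i$, this gives

$$\|E_jQ_w\|_F^2=O(D)\ \text{ for }w\notin\mathcal W_j,\qquad\|\bar Q\|_F^2=O(D),\qquad\|R\|_F^2=O(D). \tag{9}$$

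*The linear term.* Let $w\in\mathcal W_i$ and $E'=I-E_i$. Since $E_iBE_i=0$, we have $B=BE'+E'B-E'BE'$. By (9), $\|Q_wBQ_w\|_F=O(\sqrt D)$. The matrix $R$ commutes with $\bar Q$ and all $Q_w$. Therefore

$$\operatorname{tr}(BR)=\sum_w\operatorname{tr}(Q_wBQ_wR)+\operatorname{tr}(\bar QB\bar QR)=O(D).$$

The same decomposition of $B$ gives $\operatorname{tr}(BQ_w)=2\sum_{j\ne i}\operatorname{tr}(BE_jQ_w)+O(D)$.

Insert $I=\bar Q+\sum_vQ_v$ in front of $E_j$. The term with $\bar Q$ and the terms with $v\notin\mathcal W_j$ are $O(D)$. This follows from (9) and the bound $|\operatorname{tr}(BQE_jQ_w)|\le\beta\|QE_j\|_F\|E_jQ_w\|_F$. For $v\in\mathcal W_j$, put

$$\Theta_{vw}=Q_vE_jQ_w,\qquad\tau_{vw}=\operatorname{tr}(B\Theta_{vw})=\operatorname{tr}[(Q_vBQ_w)^\top\Theta_{vw}].$$

We obtain $\operatorname{tr}(BX)=2\sum_{(v,w)}w\tau_{vw}+O(D)$. The same bound shows that

$$0=\operatorname{tr}(BQ_vQ_w)=\sum_k\operatorname{tr}(BQ_vE_kQ_w)=\tau_{vw}+\tau_{wv}+O(D).$$

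The weights $\pi_{vw}=V_j(w)/[V_j(w)+V_i(v)]$ satisfy $\pi_{vw}+\pi_{wv}=1$. Consequently

$$\operatorname{tr}(BX)=2\sum_{(v,w)}\pi_{vw}(w-v)\tau_{vw}+O(D). \tag{10}$$

In particular, $\operatorname{tr}(BX)=O(\sqrt{pD}+D)$. Also $\operatorname{tr}(HX)=O(p+D)$. For small $\varepsilon$, the assumption $\Phi(X)\le\beta\varepsilon^2p$ thus implies $D=O(\varepsilon^2p)$.

*Completing the square.* By (8), $D\ge(1-\eta)\sum_{(v,w)}V_j(w)\|\Theta_{vw}\|_F^2$. Combine this with (10), and minimize over each $\Theta_{vw}$ separately. As $\pi_{vw}^2(w-v)^2/V_j(w)=\pi_{vw}G(v,w)$, we find

$$D-\varepsilon\operatorname{tr}(BX)\ge-\frac{\varepsilon^2}{1-\eta}\sum_{\{v,w\}}G(v,w)\|Q_vBQ_w\|_F^2-O(\varepsilon^3p). \tag{11}$$

*Rounding.* By (9), $\|E_i-\sum_{w\in\mathcal W_i}Q_w\|_F=O(\sqrt D)$. If $\mathcal W_i=\{w\}$, put $P_w=E_i$. If $\mathcal W_i=\{a,b\}$, consider $M=E_iQ_bE_i$. It satisfies $0\preceq M\preceq E_i$, $\|M-Q_b\|_F=O(\sqrt D)$ and

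$$\operatorname{tr}(M-M^2)=\|E_iQ_b(I-E_i)\|_F^2=O(D).$$

Round its eigenvalues to $0$ or $1$. This gives a projection $P_b\preceq E_i$ with $\|P_b-M\|_F^2\le\operatorname{tr}(M-M^2)$. Put $P_a=E_i-P_b$.

Now $\|P_w-Q_w\|_F=O(\varepsilon\sqrt p)$ for every well. So the ground state $X_0=\sum_wwP_w$ satisfies $\|X-X_0\|_F=O(\varepsilon\sqrt p)$. Replacing the $Q_w$ by the $P_w$ changes the sum in (11) by $O(\varepsilon p)$. Replacing $X$ by $X_0$ changes $\operatorname{tr}(HX)$ by $O(\varepsilon p)$.

The sum in (11) is at most $C_1p$, with $C_1$ independent of $\eta$. Hence

$$\Phi(X)\ge-\varepsilon^2\Gamma(X_0)-2C_1\eta\varepsilon^2p-O(\varepsilon^3p).$$

Choose first $\eta$ and then $\varepsilon_0$ small. ∎

### E A hard problem with nine reflections

Let $\mathcal G$ consist of the pairs $(1,2)$, $(k,1)$ and $(k,2)$ for $k=3,\dots,9$. Give $(1,2)$ the weight $\omega_{12}=1$, and give all other pairs the weight $\omega$. For $m\times m$ signed permutation matrices $U_{ij}$, define

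$$\mathcal E(Z_1,\dots,Z_9)=\sum_{(i,j)\in\mathcal G}\omega_{ij}\|Z_i+U_{ij}Z_jU_{ij}^\top\|_F^2 . \tag{12}$$

Let $\mathcal E_*$ be its minimum over symmetric orthogonal matrices $Z_1,\dots,Z_9$.

**Lemma 9** *There are absolute constants $\omega,\gamma>0$ such that it is NP-hard to compute $\mathcal E_*$ to within $\gamma m$ from the matrices $U_{ij}$.*

*Proof.* We use two published results.

The first concerns the maximum cut. Let $A$ be the adjacency matrix of a loopless 3-regular multigraph on $N$ vertices, and put

$$\chi=\min_{z\in\{\pm1\}^N}\frac{z^\top Az}{3N} .$$

The largest fraction of edges in a cut is $(1-\chi)/2$. It is NP-hard to compute $\chi$ to within some absolute constant (Berman and Karpinski 1999). By taking disjoint copies we may assume that $N$ is large. As $A$ has zero diagonal, the minimum over $[-1,1]^N$ also equals $\chi$.

The second is Kazhdan's property (T) for $\mathrm{SL}_3(\mathbb Z)$. In any orthogonal representation, the distance of a vector $v$ to the invariant vectors is at most $1000\max_g\|gv-v\|$. Here $g$ runs over the six elementary matrices $I+e_ie_j^\top$, $i\ne j$ (Kassabov 2005, Theorem A′).

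*Construction.* Take a prime $q\in[N,2N]$. The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively, through $\mathrm{SL}_3(\mathbb F_q)$, on the $\nu=q^2+q+1$ points of the projective plane over $\mathbb F_q$. Let $R_g$ be the permutation matrix of $g$, and put $m=N\nu$. Set $U_{k1}=I$. Let $U_{32},\dots,U_{92}$ be the matrices $I_N\otimes R_g$, with $g$ the identity or one of the six elementary matrices.

By König's theorem, $A=\Pi_1+\Pi_2+\Pi_3$ with permutation matrices $\Pi_k$. Take a Sylvester–Hadamard matrix of order between $N$ and $2N$, and truncate its rows to length $N$. They define diagonal sign matrices $\Delta$ such that, for every $M$, the average of $\Delta M\Delta$ is the diagonal part of $M$.

Distribute the at most $6N$ products $\Delta\Pi_k$ as evenly as possible over the $\nu\ge N^2$ points. If point $l$ receives $O_l$, put $U_{12}=\sum_lO_l\otimes e_le_l^\top$. All of this takes polynomial time. For a symmetric $N\times N$ matrix $M$ with $\|M\|\le1$ and diagonal $z$,

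$$\frac1m\operatorname{tr}[(M\otimes I)U_{12}(M\otimes I)U_{12}^\top]=\frac{z^\top Az}{3N}+O(N^{-1}). \tag{13}$$

*Upper bound.* Let $z$ attain $\chi$. Take $Z_1=Z_2=\operatorname{diag}(z)\otimes I$, and $Z_k=-Z_1$ for $k\ge3$. Only the pair $(1,2)$ contributes to (12). By (13), $\mathcal E_*/m\le2+2\chi+O(N^{-1})\le5$.

*Lower bound.* Let $Z_1,\dots,Z_9$ be optimal. Each norm with weight $\omega$ in (12) is at most $(5m/\omega)^{1/2}$. Hence, for all seven $g$,

$$\|Z_1-(I\otimes R_g)Z_2(I\otimes R_g)^\top\|_F\le2(5m/\omega)^{1/2}.$$

Apply property (T) to the action by conjugation. It shows that $Z_1$ and $Z_2$ are within $O((m/\omega)^{1/2})$ of the group average $\bar Z$ of $Z_2$. By double transitivity,

$$\bar Z=M\otimes(I-\nu^{-1}\mathbf 1\mathbf 1^\top)+M'\otimes\nu^{-1}\mathbf 1\mathbf 1^\top$$

with symmetric $M$ and $M'$. Since $\|\bar Z\|\le1$, both have norm at most one. So $\|\bar Z-M\otimes I\|_F^2\le4N\le4m/N^2$. Now (13) gives

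$$\mathcal E_*\ge2m+2\operatorname{tr}(Z_1U_{12}Z_2U_{12}^\top)\ge m[2+2\chi-O(\omega^{-1/2}+N^{-1})].$$

For large fixed $\omega$ and small $\gamma$, an approximation of $\mathcal E_*$ thus determines $\chi$ to the accuracy that is NP-hard. ∎

### F Proof of Theorem 2(ii)

Take an instance of Lemma 9. A number is called *fixed* if it does not depend on the instance, and in particular not on $m$.

*Step 1: the univariate losses.* There are two cases.

Case A: $s'f-\log f$ is not convex for some $s'>0$. Then $f$ is not affine. Put $r=0$, $u=f_0=f$ and $s_0=c_*=s'/2$. The function $W_{c_*,\lambda_*}$ is not convex for small $\lambda_*$.

Case B: $s'f-\log f$ is convex for all $s'>0$. Then $f$ and $-\log f$ are convex, so $f$ is not operator convex. Take $r$, $y_j$ and $f_j$ from Lemma 6. Put $u=f_r$ and $s_0=\lambda_*=1$. The function $W_{c_*,\lambda_*}$ is not convex for large $c_*$.

In both cases Lemma 7 provides $\lambda$ and $V_1,\dots,V_9$, with wells different from the $y_j$. In Case B, let $V_{9+j}$ be $g_\lambda$ minus its tangent at $y_j$. Then $V_{9+j}(x)\ge\frac12\lambda(x-y_j)^2$.

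Put $p=9(r+1)m$. Let $E_1,\dots,E_9$ have rank $m$, and let the auxiliary projections $E_{9+j}$, $j=1,\dots,r$, have rank $9m$.

*Step 2: the interaction.* For $(i,j)\in\mathcal G$, let $B$ have the blocks $B_{ij}=B_{ji}^\top=(2\omega_{ij}/J_{ij})^{1/2}U_{ij}$. Its other blocks are zero. For a symmetric $X$ with diagonal blocks $X_{ii}$, put

$$Z_i(X)=\frac{2X_{ii}-(a_i+b_i)I}{b_i-a_i},\qquad\mathcal E(X)=\mathcal E(Z_1(X),\dots,Z_9(X)).$$

Ground states correspond one-to-one to nine-tuples of reflections, through $P_{b_i}=\frac12(I+Z_i)$ and $P_{a_i}=\frac12(I-Z_i)$ on block $i$. The contribution of the pair $(i,j)$ to $\Gamma$ is

$$-2\omega_{ij}\operatorname{tr}(Z_iU_{ij}Z_jU_{ij}^\top)$$

plus fixed multiples of $m$, $\operatorname{tr}Z_i$ and $\operatorname{tr}Z_j$. Choose $H=\sum_{i\le9}h_iE_i$, with fixed $h_i$, to cancel all multiples of the $\operatorname{tr}Z_i$. Then, for a fixed $\Gamma_0$ and every ground state,

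$$\Gamma(X_0)=\Gamma_0m-\mathcal E(X_0). \tag{14}$$

Let $\Phi_r$ be the function (7), with a small fixed $\varepsilon$ to be chosen below. For $j=r$ it has the form

$$\Phi_j(X)=\operatorname{tr}g_\lambda(X)+\operatorname{tr}[K_jK_j^\top f_j(X)]-\operatorname{tr}(\Lambda_jX)+\kappa_jm. \tag{15}$$

Here $\Lambda_r$ is symmetric, $\kappa_r$ is fixed, and $K_r$ consists of the $9m$ nonzero columns of $\sum_{i\le9}c_i^{1/2}E_i$.

*Step 3: from $f_r$ back to $f$.* This step is empty in Case A. Let $F_j$ consist of the $9m$ nonzero columns of $E_{9+j}$, and put $k_j=-1/f_j>0$. For $j=r,\dots,1$ and fixed numbers $\mu_j>0$, define

$$\Phi_{j-1}(X)=\Phi_j(X)+\big\|\mu_jk_j(X)^{1/2}(X-y_jI)F_j-k_j(X)^{-1/2}K_j\big\|_F^2 . \tag{16}$$

By (4), the square equals

$$\mu_j^2\operatorname{tr}[F_jF_j^\top(f_{j-1}-\ell_j)(X)]-2\mu_j\operatorname{tr}[K_j^\top(X-y_jI)F_j]-\operatorname{tr}[K_jK_j^\top f_j(X)].$$

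The terms in $f_j$ cancel. So $\Phi_{j-1}$ again has the form (15), with $K_{j-1}=\mu_jF_j$. Clearly $\Phi_0\ge\Phi_r$ everywhere.

For a bound in the other direction, let $X$ have its spectrum in a fixed compact subset of $\mathcal I$, and let $XF_i=y_iF_i$ for all $i\le j$. Put

$$Y=k_j(X)^{-1}K_j,\qquad X'=X+\mu_j^{-1}(YF_j^\top+F_jY^\top).$$

For $i\le j$ we have $K_j^\top F_i=0$, and hence $Y^\top F_i=0$. It follows that $\mu_j(X'-y_jI)F_j=Y$, and that $X'F_i=y_iF_i$ for $i<j$.

Also $\|X'-X\|=O(\mu_j^{-1})$. So for large $\mu_j$ the spectrum of $X'$ lies in a fixed compact subset of $\mathcal I$. At $X'$ the square in (16) is

$$\big\|k_j(X')^{-1/2}[k_j(X')-k_j(X)]Y\big\|_F^2=O(p/\mu_j^2).$$

Therefore $\Phi_{j-1}(X')\le\Phi_j(X)+O(p/\mu_j)$. The implied constants depend on $\mu_{j+1},\dots,\mu_r$, but not on $\mu_j$ or the instance.

The matrix $X$ of Lemma 8(i) meets the conditions above for $j=r$. Choose $\mu_r,\dots,\mu_1$ large, in this order, and apply the construction $r$ times. The result is a matrix with spectrum in a fixed compact subset of $\mathcal I$, at which $\Phi_0$ exceeds $\Phi_r(X)$ by at most an arbitrarily small fixed multiple of $m$.

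*Step 4: the estimation problem.* By (15), $\Phi_0$ equals the loss (2) up to a constant, with

$$S=s_0I+K_0K_0^\top,\qquad T=\Lambda_0/\lambda .$$

The matrix $S$ is diagonal. Each $m\times m$ block of $S$ and $T$ is a fixed multiple of a signed permutation matrix, and the number of blocks is fixed. In particular $\|T\|_F^2$ is a fixed multiple of $m$. So $L=\Phi_0+(\varepsilon^2\Gamma_0+\kappa)m$ for a fixed $\kappa$.

Let $\rho\in(0,\frac12)$. Note that $\mathcal E=O(m)$ on ground states. By Lemma 8, (14) and Step 3, every sufficiently small $\varepsilon$ admits a choice of the $\mu_j$ with the following two properties.

- (P1) There is an $X_*$, with spectrum in a fixed compact subset of $\mathcal I$, such that $L(X_*)\le\kappa m+\varepsilon^2(\mathcal E_*+\rho m)$.
- (P2) If $L(X)\le\kappa m+\varepsilon^2(\mathcal E_*+m)$, there is a ground state $X_0$ with $\|X-X_0\|_F\le\rho\sqrt m$ and $L(X)\ge\kappa m+\varepsilon^2[\mathcal E(X_0)-\rho m]$.

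Put $\mathcal A=\{X:L(X)\le L(X_*)+\rho\varepsilon^2m\}$. For $X\in\mathcal A$, these properties give $\mathcal E_*\le\mathcal E(X_0)\le\mathcal E_*+3\rho m$ and

$$|L(X)-\kappa m-\varepsilon^2\mathcal E_*|\le2\rho\varepsilon^2m. \tag{17}$$

The function $\mathcal E(X)^{1/2}$ is Lipschitz in Frobenius norm, with a constant that depends only on $\omega$ and the wells. Hence, with $C_2$ independent of $\rho$,

$$|\mathcal E(\widetilde X)-\mathcal E_*|\le C_2\rho m\quad\text{whenever }\widetilde X\text{ is within Frobenius distance }\rho\sqrt m\text{ of }\mathcal A. \tag{18}$$

Fix $\rho$ with $(C_2+4)\rho<\gamma/2$. Then fix $\varepsilon$ and the $\mu_j$.

*Step 5: stability and rounding.* Let $L'$ be the loss for symmetric $S'$ and $T'$ with $\|S'-S\|,\|T'-T\|\le\xi\le s_0/2$. Put $\Psi(X)=p+\operatorname{tr}f(X)+\|X\|_F^2$. For fixed positive constants $c_3$ and $C_3$,

$$|L'(X)-L(X)|\le C_3\xi\Psi(X),\qquad L'(X)\ge c_3\Psi(X)-C_3p,\qquad|L'(X_*)|\le C_3p. \tag{19}$$

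So $|L'-L|=O(\xi p)$ on the set where $L'\le L'(X_*)+p$. For small fixed $\xi$ and $\delta$, it follows that

$$\{X:L'(X)\le L'(X_*)+\delta p\}\subseteq\mathcal A. \tag{20}$$

We may also require that $2\delta\sqrt p\le\rho\sqrt m$, that $\delta p\le\rho\varepsilon^2m$, and that $|L'-L|\le\rho\varepsilon^2m$ on the left-hand set in (20).

By (18) and (20), every $\delta$-approximation $\widetilde X$ for $(S',T')$ satisfies $|\mathcal E(\widetilde X)-\mathcal E_*|<\gamma m/2$. By (17), a number within $\delta p$ of $\min L'$ determines $\mathcal E_*$ to within $4\rho m<\gamma m/2$.

Finally, only finitely many fixed real numbers occur in $S$, in $T$ and in these two ways of recovering $\mathcal E_*$. Replace them by sufficiently close rationals, changing $S$ and $T$ by at most $\xi/2$ in operator norm. This gives a polynomial-time reduction from the problem of Lemma 9, with input of the stated form. The reduction never evaluates $f$. ∎

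### G The remaining proofs

*Proof of Corollary 3.* For $\alpha>0$ the link $x^{-1/\alpha}$ is not log-concave. For $\alpha<0$ it is log-concave. By (F1) and (F3) it is then operator convex exactly when $1\le-1/\alpha\le2$. The logarithmic link has $\mathcal I=\mathbb R$ and so violates Proposition 1(b).

If $\alpha>0$ or $\alpha<-1$, one of $f$ and $-\log f$ is not convex, and Case A applies. For $\theta\le0$ the function $W_{c,\lambda}(x)-\theta x$ is strictly convex in $\log x$ and has a single minimizer. So all $\theta_i$ are positive. In Case A,

$$S=\sum_i(s_0+c_i)E_i,\qquad T=\lambda^{-1}\Big(\sum_i\theta_iE_i+\varepsilon B+\varepsilon^2H\Big). \tag{21}$$

Thus $T\succ0$ for small $\varepsilon$, and sufficiently fine rounding preserves this. ∎

*Proof of Theorem 4(ii).* Put $x_c=(3\lambda)^{-1/2}$, $s_c=x_c/3=(27\lambda)^{-1/2}$ and $t_c=3x_c=(3/\lambda)^{1/2}$. The assumption says that $s<s_c$ and $t>t_c$. It therefore suffices to construct hard instances, for the given $\lambda$, arbitrarily close to $(s_cI,t_cI)$.

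Take $0<s'<s_c$ and $W(x)=s'/x+\log x+\frac12\lambda x^2$. Then $x^3W''(x)=\lambda x^3-x+2s'$. So $W''$ is negative on a nonempty interval, which shrinks to $x_c$ as $s'\uparrow s_c$.

By Step 1 of Lemma 7, some $W(x)-\theta x$ has at least two global minimizers. Its stationary points are the roots of $\lambda x^3-\theta x^2+x-s'$. There are thus exactly three, and all are simple. The outer two are nondegenerate minimizers. The middle one, $x_m$, has $W''(x_m)<0$. As $s'\uparrow s_c$, therefore, $x_m\to x_c$ and

$$\theta=W'(x_m)\to x_c^{-1}-s_cx_c^{-2}+\lambda x_c=\lambda t_c .$$

Step 2 of Lemma 7 is not needed here. Since $u(x)=1/x$ is strictly convex, (6) shows directly that both wells move with nonzero speed. So the conclusions of Lemma 7 hold without a change of $\lambda$, with $s_0=c_*=s'/2$ and with all $(s_0+c_i,\theta_i)$ arbitrarily close to $(s',\theta)$.

Now follow Case A of Section F. By (21), the matrices $S$ and $T$ are as close to $s_cI$ and $t_cI$ as we wish. ∎

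*Proof of Corollary 5.* Let $\Sigma_0$ and $T'$ be the rounded versions of $S$ and $T$ from Section F. Simulate $n=kp$ draws from $\mathcal N(0_p,\Sigma_0)$, and let $S'$ be their sample covariance matrix. With probability at least $1-2e^{-p}$, $\|S'-\Sigma_0\|$ is at most an absolute constant times $\|\Sigma_0\|k^{-1/2}$ (Vershynin 2018, Theorem 4.6.1).

For large $k_0$ this is at most $\xi/2$, so Step 5 applies. An algorithm as in (i) would then solve the problem of Lemma 9 with probability at least $3/4-o(1)$.

For (ii), we show on the same event that the posterior concentrates on the left-hand set in (20). The spectrum of $X_*$ lies in a fixed compact subset of $\mathcal I$. So there is an operator norm ball $\mathcal B\subset\mathcal S^p(\mathcal I)$ around $X_*$, of fixed radius, on which $L'\le L'(X_*)+\delta p/2$.

Consider a symmetric matrix with independent $\mathcal N(0,\sigma^2/p)$ entries on and above the diagonal. With probability at least $1/2$, its norm is at most an absolute constant times $\sigma$ (Vershynin 2018, Corollary 4.4.8). For fixed $\sigma$, its density is at most $e^{O(p^2)}p^{p(p+1)/4}$. Taking $\sigma$ small gives

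$$\operatorname{vol}(\mathcal B)\ge e^{-O(p^2)}p^{-p(p+1)/4}.$$

On the other hand, (19) gives $\int e^{-pL'/2}\le e^{O(p^2)}p^{-p(p+1)/4}$. The posterior probability of $\{L'>L'(X_*)+\delta p\}$ is therefore at most

$$\frac{e^{-(n-p)[L'(X_*)+\delta p]/2}\int e^{-pL'/2}}{e^{-n[L'(X_*)+\delta p/2]/2}\operatorname{vol}(\mathcal B)}\le\exp[-\tfrac14\delta np+O(p^2)].$$

For large $k_0$ this is at most $e^{-p^2}$. By (18) and (20), the output $\widetilde X$ of a sampler as in (ii) then satisfies $|\mathcal E(\widetilde X)-\mathcal E_*|<\gamma m/2$ with probability at least $3/4-o(1)$. In both cases $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## References

Anderson PW (1959) New approach to the theory of superexchange interactions. Phys Rev 115:2–13

Berman P, Karpinski M (1999) On some tighter inapproximability results. In: Automata, languages and programming. Lecture Notes in Computer Science, vol 1644. Springer, Berlin, pp 200–209

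Bhatia R (1997) Matrix analysis. Springer, New York

Bien J, Tibshirani RJ (2011) Sparse estimation of a covariance matrix. Biometrika 98(4):807–820

Briët J, Regev O, Saket R (2017) Tight hardness of the non-commutative Grothendieck problem. Theory Comput 13(15):1–24

Chen X, Ge D, Wang Z, Ye Y (2014) Complexity of unconstrained $L_2$-$L_p$ minimization. Math Program 143:371–383

Deng X, Tsui KW (2013) Penalized covariance matrix estimation using a matrix-logarithm transformation. J Comput Graph Stat 22(2):494–512

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Harrow AW (2008) Quantum expanders from any classical Cayley graph expander. Quantum Inf Comput 8:715–721

Kassabov M (2005) Kazhdan constants for $\mathrm{SL}_n(\mathbb Z)$. Int J Algebra Comput 15:971–995

Kempe J, Kitaev A, Regev O (2006) The complexity of the local Hamiltonian problem. SIAM J Comput 35(5):1070–1097

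Lai Z, Lim LH, Ye K (2024) Grassmannian optimization is NP-hard. arXiv:2406.19377

Leonard T, Hsu JSJ (1992) Bayesian inference for a covariance matrix. Ann Stat 20(4):1669–1696

Rockafellar RT, Wets RJB (1998) Variational analysis. Springer, Berlin

van Wieringen WN, Leday GGR (2024) Ridge-type covariance and precision matrix estimators of the multivariate normal distribution. Stat Pap 65:5835–5849

van Wieringen WN, Peeters CFW (2016) Ridge estimation of inverse covariance matrices from high-dimensional data. Comput Stat Data Anal 103:284–303

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Wiesel A (2012) Geodesic convexity and covariance estimation. IEEE Trans Signal Process 60(12):6182–6189

Wigner EP, von Neumann J (1954) Significance of Loewner's theorem in the quantum theory of collisions. Ann Math 59:418–433

Zwiernik P (2023) Entropic covariance models. arXiv:2306.03590

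Zwiernik P, Uhler C, Richards D (2017) Maximum likelihood estimation for linear Gaussian covariance models. J R Stat Soc Ser B 79(4):1269–1292
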